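# Adjusting Probabilistic Classifiers One Instance at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** When dataset shift changes the class distribution, a probabilistic classifier can be improved without labels by adjusting its predictions to the new distribution. Bounded general adjustment (BGA) guarantees a reduction of proper loss, but it must see the entire test set before it returns a single prediction.

This paper removes that requirement. Instances arrive in random order, each prediction is due on arrival, and no label is revealed. For every continuous proper scoring rule, two new procedures retain the guarantee of BGA up to a vanishing shortfall that does not depend on the classifier, the class distribution or the shift. The loss need not be bounded or separable.

The first procedure is explicit, and it recovers the BGA theorem once all instances have been seen. The second attains the minimax rate for any fixed number of classes. That rate is given by a second-order modulus of the entropy of the scoring rule. For log loss with $k$ classes, a shortfall of $\varepsilon$ takes $k^3/\varepsilon^2$ unlabelled instances, up to a factor of order $\ln k$ in either direction.

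**Keywords:** dataset shift, adjustment, proper scoring rules, Bregman divergence, random order, minimax rates

## 1 Introduction

A probabilistic classifier reports a probability for each of $k$ classes. After deployment the data often shift, and the average report stops matching the class distribution $\pi$. Restoring the match is called *adjustment*. Procedures that provably reduce Brier score and log loss were given in [Kull and Flach, 2015]. They were extended to general proper scoring rules in [Heiser, 2018, Heiser et al., 2019]. The main theorem there says that BGA, the projection of the predictions onto the adjusted ones, lowers the loss by at least the divergence $V$ covered by the projection.

BGA solves one optimization problem over all test instances. A deployed classifier, such as a fraud detector, has to answer before its later instances exist. The obvious remedy is to run BGA on the instances seen so far, but under log loss this can miss the guarantee by an arbitrarily large amount. Can some other procedure keep the guarantee? Can its error be independent of the classifier, however overconfident that is? What is the smallest possible error?

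This paper answers these questions with capped general adjustment (CGA) and hedged general adjustment (HGA). Let $R_m$ be the amount by which the expected loss reduction on the $m$-th of $n$ instances falls short of $V$. The bounds use two moduli $\omega$ and $\kappa$ of the scoring rule, both vanishing at zero:

$$\text{CGA: } R_m\le 5\,\omega\!\left(\frac{(k-1)^{3/2}}{2}\sqrt{\frac{n-m}{m(n-1)}}\right),\qquad \text{HGA: } R_m\le 14\,\kappa\!\left(6k^{3/2}\sqrt{\frac{\ln k}{m}}\right).$$

At $m=n$ the first bound is the BGA guarantee. For fixed $k$, no procedure improves on the order of the second when $m\le n/8$. This lower bound uses ordinary probabilistic classifiers for log loss and similar rules, and real-valued scores for the remaining rules. For log loss the factor $k^{3/2}$ is also shown to be necessary.

Section 2 reviews scoring rules and earlier work, and introduces the moduli. Section 3 defines CGA and HGA and proves their guarantees. Section 4 proves the lower bounds, and Section 5 concludes.

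## 2 Losses and Batch Adjustment

Section 2.1 fixes the family of losses. Section 2.2 recalls the BGA theorem and related results. Section 2.3 derives the properties of scoring rules that are needed later.

### 2.1 Proper Scoring Rules

Let $\Delta$ be the probability simplex in $\mathbb R^k$, $k\ge2$, with vertices $e_1,\dots,e_k$. Write $\|x\|=\frac12\sum_j|x_j|$. Inequalities, minima and maxima of vectors are entrywise, and $0\cdot\infty=0$.

**Definition 1 (Scoring Rule).** *A scoring rule here is a continuous map $\ell:\Delta\to[0,\infty]^k$, finite at interior points, with $\ell_j(e_j)=0$. It is required to be proper:*
$$H(q):=\langle\ell(q),q\rangle\le\langle\ell(a),q\rangle\quad\text{for all }a,q\in\Delta.$$
*Its entropy is $H$, and its divergence is $d(a,q)=\langle\ell(a),q\rangle-H(q)$. It is steep if $\ell_j(a)=\infty$ whenever $a_j=0$.*

For differentiable $H$, $d$ is the Bregman divergence of $-H$. The trivial case $H\equiv0$ is excluded. By continuity of $\ell$, $H$ is lower semicontinuous and equals the infimum of the linear functions $\langle\ell(a),\cdot\rangle$ over interior $a$. So $H$ is concave and continuous.

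Call $v\in\mathbb R^k$ *attainable* if $\langle v,q\rangle\ge H(q)$ for all $q\in\Delta$. Attainable vectors are nonnegative. The following standard fact (compare [Predd et al., 2009]) turns any attainable $v$ into a prediction whose loss is at most $v$.

**Proposition 2.** *Let $v\in\mathbb R^k$, and let $a$ minimize $\langle v,\cdot\rangle-H$ over $\Delta$, with minimum $\mu$. Then $\ell(a)\le v-\mu\mathbf 1$, with equality if $\ell$ is steep.*

*Proof.* Subtract $\mu\mathbf 1$ from $v$, and let $a_t=(1-t)a+te_j$ for $0<t<1$. Then
$$(1-t)H(a)+t\ell_j(a_t)\le H(a_t)\le\langle v,a_t\rangle=(1-t)H(a)+tv_j.$$
So $\ell_j(a_t)\le v_j$, and $t\to0$ gives the inequality. If $\ell$ is steep, then $a$ is interior because $\ell(a)$ is finite. Now $\langle v-\ell(a),a\rangle=0$ forces equality. □

### 2.2 The Batch Guarantee

For matrices with one row per instance, $\langle\cdot,\cdot\rangle$, $H$ and $\|\cdot\|$ denote averages over the rows, and $\bar b$ is the average row of $b$.

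A *test set* is a pair $c\in\mathbb R^{n\times k}$, $q\in\Delta^n$. Row $q_i$ is the true posterior or the one-hot label of instance $i$. The class distribution is $\pi=\bar q$, and every class is assumed to occur. Row $c_i$ lists the loss that the original classifier would suffer under each label, so $c_i=\ell(p_i)$ for a prediction $p_i$.

Arbitrary rows $c_i$ are allowed, which covers classifiers that output real-valued scores. Adding a constant to a row does not affect the shortfalls studied below. By Proposition 2, every row is therefore equivalent to a probabilistic prediction when $\ell$ is steep. For Brier score, every row is equivalent to a prediction that sums to one but may leave $[0,1]$.

Define
$$V_c(\pi)=\min\{\langle c,b\rangle-H(b): b\in\Delta^n,\ \bar b=\pi\}.\tag{1}$$
When $c=\ell(p)$, the objective is the average divergence from $p$ to $b$. BGA returns a minimizer $a^\circ$.

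**Theorem 3 (BGA [Heiser, 2018, Theorem 22]).** *For a Bregman loss, $c=\ell(p)$ and every $q$ with $\bar q=\pi$,*
$$\langle c-\ell(a^\circ),q\rangle\ge V_c(\pi).$$
*Moreover, $V_c(\pi)$ is at least the reduction achieved by unbounded general adjustment.*

**Projections with other constraints.** Guarantees of this form hold for coherence constraints [Mohri et al., 2025] and for constraints supplied by a calibrated reference model [Kong et al., 2026]. The latter work assumes that the distribution of the predictions is known. The former also treats projections computed from a sample, and is the closest result to ours. Its error is a uniform deviation over a function class. Proposition 8 shows that, under log loss, projecting the observed sample admits no error bound that is uniform over classifiers.

**Online and sampled constraints.** In [Qian and Hu, 2024], a KL projection onto class-balance constraints is solved in random order by dual ascent, with a bound on a Lagrangian gap. Online allocation [Balseiro et al., 2023] and semi-discrete entropic transport [Groppe and Hundrieser, 2023] have square-root rates for bounded rewards or costs. Those results concern the optimization objective. Here the criterion is the loss against unknown labels, and $c$ is unrestricted.

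**Improper prediction.** With labelled data, predicting outside the logistic model is known to weaken the dependence on the parameter norm [Foster et al., 2018, Mourtada and Gaïffas, 2022]. CGA and HGA leave the family of BGA outputs for a similar reason.

### 2.3 Two Moduli of a Scoring Rule

For $A\in[0,\infty)^k$ with *excess* $\gamma(A)=\sum_jA_j-1\ge0$, let
$$K(A)=\{b\in\Delta:b\le A\},\qquad \rho(A)=\inf_{v\text{ attainable}}\ \max_{b\in K(A)}\big(\langle v,b\rangle-H(b)\big).$$
Thus $\rho(A)$ is the price of serving all of $K(A)$ with one prediction. Any $x,y\in K(A)$ satisfy $\|x-y\|\le\sum_j(A_j-x_j)=\gamma(A)$.

**Definition 4 (Moduli).** *Let $\omega$ and $\kappa$ be the least concave nondecreasing functions on $[0,\infty)$ such that*
$$|H(x)-H(y)|\le\omega(\|x-y\|),\qquad \rho(A)\le\kappa(\gamma(A))$$
*for all $x,y,A$.*

Both are positive on $(0,\infty)$, and both satisfy $f(t\delta)\le tf(\delta)$ for $t\ge1$. By uniform continuity, $\omega(\delta)\to0$ as $\delta\to0$.

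Let $J(x,y)=H(\frac{x+y}2)-\frac12(H(x)+H(y))$ be the Jensen gap. For attainable $v$, the average of $\langle v,\cdot\rangle-H$ over $x$ and $y$ is at least $J(x,y)$. Taking $A=\max(x,y)$ gives
$$J(x,y)\le\kappa(\|x-y\|).\tag{2}$$

The first modulus controls the cost of capping large losses.

**Proposition 5.** *Let $\delta>0$ and $M=2\omega(\delta)/\delta$. If $v$ is attainable, then so is $\min(v,M)+2\omega(\delta)\mathbf 1$.*

*Proof.* Let $q$ have mass $t$ on the classes with $v_j>M$. Let $q'$ be $q$ conditioned on the other classes, or any point of $\Delta$ if $t=1$. Since $tH(q')\le t\omega(1)\le\omega(t)$,
$$\langle\min(v,M),q\rangle\ge(1-t)H(q')+tM\ge H(q)-2\omega(t)+tM.$$
The claim follows from $\omega(t)\le\omega(\delta)(1+t/\delta)$. □

The second modulus is determined by Jensen gaps, up to a factor depending on $k$. Call $x,y\in\Delta$ an *edge pair* if $y-x$ is a multiple of some $e_j-e_l$.

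**Proposition 6.** *Let $0<\delta\le1/k$, and let $\Lambda$ be the supremum of $J(x,y)/\|x-y\|$ over edge pairs with $\|x-y\|>\delta$. Then*
$$\delta\Lambda\le\kappa(\delta)\le4k^3\delta\Lambda\le4k^3\omega(\delta).$$

*Proof.* The outer inequalities follow from (2), from $J(x,y)\le\omega(\|x-y\|)$, and from concavity of the moduli.

For the middle one, take $A$ with excess $\gamma$. Every $b\in K(A)$ satisfies $b\ge\max(A-\gamma\mathbf 1,0)$, a vector whose sum is at least $1-(k-1)\gamma$. So $K(A)$ lies in a simplex $L+\sigma\Delta\subseteq\Delta$ with $\sigma=\min(1,k(\gamma+\delta))\ge k\delta$. Let $G$ be $H$ minus its affine interpolant at the vertices of this simplex.

Consider a point $L+\sigma w$, where the entries of $w\in\Delta$ are multiples of $1/k$ and $w_j,w_l>0$. Merging these two entries into class $j$, or into class $l$, gives an edge pair whose segment contains the point. Its length lies in $[2\delta,\sigma]$. A concave function exceeds a chord by at most twice the gap at the midpoint. So $G$ at the point exceeds its larger endpoint value by at most $2\Lambda\sigma$. Starting from the centre $x_0$, a vertex is reached after $k-1$ merges. Hence $G(x_0)\le2(k-1)\Lambda\sigma$.

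The function $d(x_0,\cdot)$ is convex and nonnegative, and its average over the $k$ vertices is $G(x_0)$. Therefore $\rho(A)\le kG(x_0)\le2k^3\Lambda(\gamma+\delta)$. The right side is concave and nondecreasing in $\gamma$, so it bounds $\kappa(\gamma)$. Now set $\gamma=\delta$. □

| Rule | $\omega(\delta)$ | $\kappa(\delta)$ |
|---|---|---|
| Log loss (steep) | $\le\delta\ln(ek/\delta)$ | between $\delta\ln2$ and $\ln(1+\delta)$ |
| $H(q)=\sum_jq_j^\alpha-1$, $0<\alpha<1$ (steep) | $\le k\delta^\alpha$ | of order $\delta^\alpha$ for fixed $k$ |
| Any rule with $\ell\le B$, such as Brier score | $\le B\delta$ | between $\kappa(1)\delta$ and $2B\delta$ |

*Table 1. Examples of the moduli for $\delta\le1$.*

For log loss, the bound on $\omega$ follows from Fano's inequality. The upper bound on $\kappa$ holds for all $\delta$. It comes from predicting $A/(1+\gamma(A))$, after slightly enlarging any zero entries, as in [Shtarkov, 1987]. The lower bound comes from $J(e_1,e_2)=\ln2$ and concavity. The second row uses Proposition 6, and (2) with the pair $e_1$, $(1-\delta)e_1+\delta e_2$. The third uses that $H$ is $B$-Lipschitz, so that $d(x,y)\le2B\|x-y\|$.

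## 3 Adjusting on Arrival

Theorem 3 needs all rows of $c$ at once. Section 3.1 sets up the streaming problem and reduces it to a deterministic one. Sections 3.2 and 3.3 introduce CGA and HGA, and Section 3.4 discusses their implementation.

### 3.1 Streaming Adjusters

**Definition 7 (Streaming Adjuster and Shortfall).** *The instances of a test set arrive in a uniformly random order $i_1,\dots,i_n$. At step $m$, a streaming adjuster outputs $a_m\in\Delta$ using only $\pi$, $n$, the rows $c_{i_1},\dots,c_{i_m}$ and its own randomness. Its shortfalls are*
$$R_m=V_c(\pi)-\mathbb E\langle c_{i_m}-\ell(a_m),q_{i_m}\rangle,\qquad \bar R=\frac1n\sum_{m=1}^nR_m.$$

The expected reduction of the average loss over the stream is $V_c(\pi)-\bar R$. Since $i_m$ is uniform,
$$R_m=V_c(\pi)-\big(\langle c,q\rangle-H(q)\big)+\mathbb E\,d(a_m,q_{i_m}).\tag{3}$$

Any batch procedure has a *streaming version*. At step $m$ it shuffles the $m$ observed rows, applies the procedure to them with the class distribution $\pi$, and returns the output for the current instance. For BGA this fails.

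**Proposition 8.** *For log loss, $k=2$, even $n$ and $5\le m\le n/2$, the shortfall $R_m$ of streaming BGA is unbounded over classifiers.*

*Proof.* Let half of the instances have $p_i=(1-\epsilon,\epsilon)$ and $q_i=(1,0)$. Let the rest have $p_i=(\epsilon,1-\epsilon)$ and $q_i=(\frac12,\frac12)$. Then $\pi=(\frac34,\frac14)$, and $q$ minimizes $\langle c,b\rangle$ subject to $\bar b=\pi$. So the terms of (3) other than the expectation sum to at least $-\ln2$.

With a positive probability that does not depend on $\epsilon$, the first $m-1$ instances are of the first kind and the $m$-th is of the second. For small $\epsilon$, the average prediction for class 1 then exceeds $\frac34$. BGA for log loss multiplies all odds by a common factor, so it lowers every prediction for class 1. Hence $d(a_m,q_{i_m})\ge\frac12\ln(1/\epsilon)-\ln2$. Let $\epsilon\to0$. □

The difficulty is that the observed instances do not have class distribution $\pi$, even though the test set does. The next lemma shows that nothing else needs to be controlled. Treating the current instance symmetrically with the past is the usual leave-one-out device, used for example in [Mourtada and Gaïffas, 2022].

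Let $S=\{i_1,\dots,i_m\}$, and let $c^S$ and $q^S$ be the corresponding submatrices.

**Lemma 9.** *Suppose that a batch procedure, given $\pi$ and any $c'\in\mathbb R^{m\times k}$, returns $a$ with*
$$\langle c'-\ell(a),q'\rangle\ge V_{c'}(\bar q')-P(\bar q')\quad\text{for all }q'\in\Delta^m.$$
*Then its streaming version has $R_m\le\mathbb E\,P(\bar q^S)$.*

*Proof.* Given the shuffled list, the position of the current instance is uniform. So the expected reduction at step $m$ is at least $\mathbb E\,V_{c^S}(\bar q^S)-\mathbb E\,P(\bar q^S)$.

Let $b^S$ attain $V_{c^S}(\bar q^S)$, and put $b_i=\mathbb E[b^S_i\mid i\in S]$. Then $\bar b=\mathbb E\,\bar q^S=\pi$. By concavity of $H$,
$$\mathbb E\,V_{c^S}(\bar q^S)=\frac1n\sum_{i=1}^n\mathbb E\big[\langle c_i,b_i^S\rangle-H(b_i^S)\bigm| i\in S\big]\ge\langle c,b\rangle-H(b)\ge V_c(\pi).\qquad\square$$

### 3.2 Capped General Adjustment

Consider a batch $c\in\mathbb R^{m\times k}$ with BGA output $a^\circ$. The function $V_c$ is convex and finite on $\Delta$, so it has a subgradient $\lambda$ at the interior point $\pi$. Then $a^\circ$ minimizes $\langle c,b\rangle-H(b)-\langle\lambda,\bar b\rangle$ over all of $\Delta^m$. This problem separates by rows. Let $\theta_i$ be the minimum in row $i$. Then
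$$v_i=c_i-\lambda-\theta_i\mathbf 1\ \text{ is attainable},\qquad\langle v_i,a_i^\circ\rangle=H(a_i^\circ).\tag{4}$$

**Definition 10 (Capped General Adjustment (CGA)).** *Given $\delta\ge0$, let $M=2\omega(\delta)/\delta$, with $M=\infty$ for $\delta=0$. Put $u_i=\min(v_i,M)$, with $v_i$ as in (4). For instance $i$, CGA predicts a minimizer of $\langle u_i,\cdot\rangle-H$ over $\Delta$.*

Its analysis needs the following application of flow decomposition [Ahuja et al., 1993].

**Lemma 11.** *For any $a,q\in\Delta^m$ there is $b\in\Delta^m$, entrywise between $a$ and $q$, with $\bar b=\bar q$ and $\|b-a\|\le(k-1)\|\bar q-\bar a\|$.*

*Proof.* In each row, write $q_i-a_i$ as a set of transfers from the classes that lose probability to the classes that gain it. Divided by $m$, these transfers are the arcs of a flow on the $k$ classes. Cancel directed cycles until none remains. This only reduces transfers, and it preserves the net change of every class.

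The remaining flow is a sum of simple paths with total value $\|\bar q-\bar a\|$. Each path has at most $k-1$ arcs. Applying the remaining transfers to $a$ gives $b$. □

The next theorem extends the BGA guarantee to every step of the stream.

**Theorem 12.** *Let streaming CGA use*
$$\delta_m=\frac{(k-1)^{3/2}}2\sqrt{\frac{n-m}{m(n-1)}}$$
*at step $m$. For every scoring rule and every test set with $n\ge2$,*
$$R_m\le5\,\omega(\delta_m),\qquad\bar R\le5\,\omega\big(k^{3/2}/\sqrt n\big).$$

*Proof.* By (4), $\langle c-v,b\rangle$ depends on $b\in\Delta^m$ only through $\bar b$. For $m=n$ we have $u=v$, and the reduction is at least $\langle c-v,q\rangle=\langle c-v,a^\circ\rangle=V_c(\pi)$. This is the guarantee of Theorem 3.

For $m<n$, write $\delta=\delta_m$ and let $c,q$ be any batch of $m$ rows. Put $\tau=(k-1)\|\bar q-\pi\|$, and take $b$ from Lemma 11 applied to $a^\circ$ and $q$. Then
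$$\begin{aligned}
V_c(\bar q)-\langle c-u,q\rangle&\le\langle c,b-q\rangle+\langle u,q\rangle-H(b)\\
&=\langle v-u,b-q\rangle+\langle u,b\rangle-H(b)\\
&\le\langle v-u,a^\circ\rangle+\langle u,b\rangle-H(b)\\
&=\langle u,b-a^\circ\rangle+H(a^\circ)-H(b)\\
&\le M\tau+\omega(\tau).
\end{aligned}$$
The second line uses $\bar b=\bar q$. The third uses $v\ge u$ and $b-q\le a^\circ$. The fourth uses (4), and the fifth uses $0\le u\le M$ and concavity of $\omega$.

By Propositions 2 and 5, the loss of CGA is entrywise at most $u+2\omega(\delta)$. So Lemma 9 applies with $P=2\omega(\delta)+M\tau+\omega(\tau)$.

Under sampling without replacement, $\operatorname{Var}(\bar q^S_j)\le\pi_j(1-\pi_j)\frac{n-m}{m(n-1)}$. Also $\sum_j\sqrt{\pi_j(1-\pi_j)}\le\sqrt{k-1}$. Together these give $\mathbb E\tau\le\delta$, so $\mathbb EP\le5\omega(\delta)$. The bound on $\bar R$ follows from concavity and $\frac1n\sum_mm^{-1/2}\le2n^{-1/2}$. □

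### 3.3 Hedged General Adjustment

For log loss, Theorem 12 gives $R_m=O(k^{3/2}\ln(em)/\sqrt m)$. The logarithm arises because one cap is used for all instances. HGA instead gives each instance its own region of possible predictions, and hedges over that region.

The regions are built from multiplicative adjustment, whatever the scoring rule is. Given $z\in\mathbb R^{m\times k}$ and $\pi'\in\Delta$, let $b_z(\pi')$ be the unique minimizer of $\langle z,b\rangle-H_{\rm Sh}(b)$ over $b\in\Delta^m$ with $\bar b=\pi'$. Here $H_{\rm Sh}$ is Shannon entropy. The minimizer is continuous in $z$. By Lagrange multipliers, its rows are proportional to $(w_je^{-z_{ij}})_j$, where $w_j>0$ exactly when $\pi'_j>0$.

The following monotonicity is an instance of inverse isotonicity for substitutes [Berry et al., 2013].

**Lemma 13.** *Let $L\ge0$ and $\delta=1-\sum_jL_j\ge0$. For every $\pi'\in\Delta$ with $\pi'\ge L$,*
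$$b_z(\pi')_{ij}\le b_z(L+\delta e_j)_{ij}\quad\text{for all }i,j.$$

*Proof.* Write $b=b_z(\pi')$ and $b'=b_z(L+\delta e_j)$. Assume $\pi'_j>0$, as otherwise $b_{ij}=0$. Columns with $\pi'_l=0$ vanish in both matrices and can be deleted. Then $b$ is positive, and $b'_{il}=b_{il}w_l/\langle b_i,w\rangle$ for some nonzero $w\ge0$.

Let $T$ be the set of classes where $w$ is largest. If $j\notin T$, every row of $b'$ has strictly more mass on $T$ than the same row of $b$. This gives $\sum_{l\in T}L_l>\sum_{l\in T}\pi'_l$, a contradiction. So $j\in T$, and $b'_{ij}\ge b_{ij}$. □

Fix a batch $c\in\mathbb R^{m\times k}$, and set
$$\epsilon_j=\sqrt{\frac{8\pi_j\ln k}m},\qquad\gamma=2(k-1)\sum_j\epsilon_j,\qquad\eta=\frac{\kappa(\gamma)}{2\ln k}.$$
For $t=1,2,\dots$, let $L^t=\max(\pi-t\epsilon,0)$ and $\sigma_t=1-\sum_jL^t_j$. For a candidate loss matrix $v$, put $z=(c-v)/\eta$ and define
$$A^t_{ij}=b_z(L^t+\sigma_te_j)_{ij},\qquad A(v)=\sum_{t\ge1}2^{-t}A^t.$$

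By Lemma 13, $b_z(\pi')\le A^t$ whenever $\pi'\ge L^t$. In particular $b_z(\pi)\le A^t$ for every $t$, so each row of $A(v)$ has an excess $\gamma_i\ge0$. Column $j$ of $A^t$ has average $L^t_j+\sigma_t$, so the rows of $A^t$ have average excess $(k-1)\sigma_t$. Since $\sigma_t\le t\sum_j\epsilon_j$,
$$\frac1m\sum_i\gamma_i\le\gamma.\tag{5}$$

The regions depend on $v$, and $v$ has to serve the regions well. A fixed point resolves this circularity.

**Lemma 14.** *There is a matrix $v$ with attainable rows such that*
$$\frac1m\sum_{i=1}^m\ \max_{b\in K(A_i(v))}\big(\langle v_i,b\rangle-H(b)\big)\le\tfrac32\kappa(\gamma).\tag{6}$$

*Proof.* Choose $\delta>0$ with $2\omega(\delta)<\kappa(\gamma)/2$. Let $\mathcal T$ be the set of attainable vectors with entries at most $2\omega(\delta)(1+1/\delta)$. It is compact and convex. By Proposition 5, for every $A$ it contains a vector that achieves $\rho(A)$ up to $\kappa(\gamma)/2$.

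For $v\in\mathcal T^m$, let $\Gamma(v)$ be the set of $v'\in\mathcal T^m$ that satisfy (6) with $\langle v'_i,b\rangle$ in place of $\langle v_i,b\rangle$ and the regions $K(A_i(v))$ unchanged. This set is convex. It is nonempty, because (5) and concavity give $\frac1m\sum_i\rho(A_i(v))\le\kappa(\gamma)$.

The map $A(v)$ is continuous, as a uniformly convergent sum of continuous maps. The set $K(A)$ is Hausdorff continuous in $A$: a point $b\in K(A)$ can be cut down to $\min(b,A')$ and then filled up below $A'$, which moves it by at most $\sum_j|A_j-A'_j|$. So $\Gamma$ has a closed graph, and Kakutani's theorem gives $v\in\Gamma(v)$. □

**Definition 15 (Hedged General Adjustment (HGA)).** *Take $v$ as in Lemma 14. For instance $i$, HGA predicts a minimizer of $\langle v_i,\cdot\rangle-H$ over $\Delta$.*

The next theorem is the main upper bound.

**Theorem 16.** *For every scoring rule and every test set, streaming HGA satisfies*
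$$R_m\le14\,\kappa\Big(6k^{3/2}\sqrt{\tfrac{\ln k}m}\Big),\qquad\bar R\le14\,\kappa\Big(12k^{3/2}\sqrt{\tfrac{\ln k}n}\Big).$$
*In particular, $R_m\le84\,k^{3/2}\sqrt{(\ln k)/m}$ for log loss.*

*Proof.* Take any batch $c,q$ of $m$ rows. Let $t=t(\bar q)$ be the least positive integer with $\bar q\ge\pi-t\epsilon$, and put $N=2^t$. Write $b=b_z(\bar q)$, $b^0=b_z(\pi)$ and $f_i=\langle v_i,\cdot\rangle-H\ge0$.

The matrix $q$ is feasible in the problem that defines $b$, so $\langle c-v,b\rangle\le\langle c-v,q\rangle+\eta\ln k$. Using $b$ in (1) gives
$$V_c(\bar q)-\langle c-v,q\rangle\le\tfrac12\kappa(\gamma)+\frac1m\sum_if_i(b_i).\tag{7}$$

Fix $i$, and let $x_s=b_i^0+\frac sN(b_i-b_i^0)$ for $s=0,\dots,N$. We have $b_i\le A_i^t$, and $b_i^0\le A_i^{t'}$ for every $t'$. So $x_0$ and $x_1=2^{-t}b_i+\sum_{t'\ne t}2^{-t'}b_i^0$ both lie in $K(A_i(v))$. Consecutive points are therefore within distance $\gamma_i$. By (2),
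$$f_i(x_{s-1})-2f_i(x_s)+f_i(x_{s+1})=2J(x_{s-1},x_{s+1})\le4\kappa(\gamma_i).$$
Summing twice and using $f_i(x_0)\ge0$ gives
$$f_i(b_i)\le Nf_i(x_1)+2N(N-1)\kappa(\gamma_i).$$
By (5) and (6), the right side of (7) is at most
$$\big(\tfrac12+\tfrac32N+2N(N-1)\big)\kappa(\gamma)\le2N^2\kappa(\gamma).$$
The loss of HGA is entrywise at most $v$. So Lemma 9 applies with $P(\bar q)=2\cdot4^{t(\bar q)}\kappa(\gamma)$.

It remains to bound the expectation. A convex function of a sample sum has no larger mean without replacement than with replacement [Hoeffding, 1963, Theorem 4]. For $X\in[0,1]$ with mean $\pi_j$ and $x\ge0$, we have $\mathbb Ee^{-xX}\le\exp(-x\pi_j+x^2\pi_j/2)$. Chernoff's method then gives
$$\mathbb P\big(\bar q_j^S<\pi_j-t\epsilon_j\big)\le\exp\Big(-\frac{mt^2\epsilon_j^2}{2\pi_j}\Big)=k^{-4t^2}.$$
Thus $\mathbb P(t(\bar q^S)>t)\le k^{1-4t^2}\le8^{-t}$, and
$$\mathbb E\,4^{t(\bar q^S)}\le4+3\sum_{t\ge1}4^t8^{-t}=7.$$
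So $R_m\le14\kappa(\gamma)$. By Cauchy–Schwarz, $\gamma\le2(k-1)\sqrt{8k(\ln k)/m}\le6k^{3/2}\sqrt{(\ln k)/m}$. Averaging over $m$ as in Theorem 12 finishes the proof. □

### 3.4 Implementing the Adjusters

One step of CGA requires a BGA computation on the observed rows, with its multipliers, and one convex minimization over $\Delta$. For log loss the procedure is to apply multiplicative adjustment, raise every probability below $e^{-M}$ to $e^{-M}$, and renormalize.

HGA is defined through a fixed point, and no running time is claimed for it. Its role is to identify the optimal rate.

## 4 Limits of Streaming Adjustment

The previous section gave upper bounds on the shortfall. Section 4.1 shows that the rate of HGA is optimal for every scoring rule. Section 4.2 shows that, for log loss, its dependence on $k$ is optimal up to a logarithm.

Both constructions use very confident classifiers. Instances are grouped into *types*, and a matrix is *type-constant* if instances of the same type have equal rows.

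**Lemma 17.** *Let $z$ and $q$ be type-constant. Suppose that $q$ is the only minimizer of $\langle z,b\rangle$ among type-constant $b\in\Delta^n$ with $\bar b=\pi$. Then on the test set $(Bz,q)$, every adjuster satisfies*
$$R_t\ge\mathbb E\,d(a_t,q_{i_t})-o(1)\quad\text{as }B\to\infty,$$
*uniformly in the adjuster and in $t$.*

*Proof.* By convexity, (1) has a type-constant minimizer $b^B$. It satisfies
$$0\le B\langle z,b^B-q\rangle\le H(b^B)-H(q).$$
So every limit point of $b^B$ minimizes $\langle z,\cdot\rangle$, and $b^B\to q$. The terms of (3) other than the expectation sum to at least $H(q)-H(b^B)$, which tends to zero. □

For a steep rule, the row of each type can be replaced by the equivalent probabilistic prediction. This reveals nothing beyond the type.

### 4.1 The Optimal Rate

The next proof uses Le Cam's two-point method (see [Tsybakov, 2009]).

**Theorem 18.** *There is an absolute constant $C$ with the following property. For every scoring rule, every streaming adjuster and $n\ge8\max(m,k)$, there are test sets on which, respectively,*
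$$R_m\ge\frac{\kappa(m^{-1/2})}{Ck^4}\qquad\text{and}\qquad\bar R\ge\frac{\kappa(n^{-1/2})}{Ck^4}.$$
*If the rule is steep, these test sets come from probabilistic classifiers.*

*Proof.* Let $\delta=\min(m^{-1/2},1/k)$, and take $\Lambda$ from Proposition 6. Choose an interior edge pair with length $h>\delta$ and Jensen gap at least $h\Lambda/2$. Put $D=\lfloor n\delta/8\rfloor$ and $F=\lceil D/h\rceil$. Then
$$n\delta/16\le D\le F\le n/4,\qquad h/2\le D/F\le h.$$

The gap of a segment equals the sum of the gaps of its left and right halves plus twice the gap of its middle half. So one of these halves carries at least a quarter of the gap. By concavity, gaps do not decrease when a segment is enlarged. Hence there is a subsegment with endpoints $x,y$ such that $y-x=\frac DF(e_j-e_l)$ and $J(x,y)\ge h\Lambda/8$.

Use three types. A *free* instance has $z_i=0$. An instance *pinned to $j$* has $z_i=\mathbf 1-e_j$ and $q_i=e_j$, and likewise for $l$. Choose $N,N'\ge\lfloor n/4\rfloor$ with $F+N+N'+D=n$, and form two test sets:

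| | free | pinned to $j$ | pinned to $l$ |
|---|---|---|---|
| first set | $F$, with $q_i=x$ | $N+D$ | $N'$ |
| second set | $F$, with $q_i=y$ | $N$ | $N'+D$ |

They have the same positive class distribution. Both satisfy the condition of Lemma 17, since zero cost fixes the pinned rows and $\pi$ then fixes the free rows.

Let $t\le m$, and condition on instance $i_t$ being free. This has probability $F/n$ in both sets. The earlier types are drawn without replacement. At each draw at least $n/2$ instances remain, including at least $n/8$ of each pinned type. So the $\chi^2$ divergence between the two laws of the next type is at most $32D^2/n^2$. By the chain rule, the KL divergence between the histories is at most $32mD^2/n^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

Every prediction $a$ has $d(a,x)+d(a,y)\ge2J(x,y)$. So the two values of $\mathbb E\,d(a_t,q_{i_t})$ sum to at least
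$$\frac FnJ(x,y)\ge\frac{\delta\Lambda}{128}\ge\frac{\kappa(\delta)}{512k^3}\ge\frac{\kappa(m^{-1/2})}{512k^4}.$$
Lemma 17 with $t=m$ gives the first claim. For the second, take $m=\lfloor n/8\rfloor$, sum over $t\le m$, and use $R_t\ge-o(1)$ for the later steps. □

Some assumption on the order is necessary. Take the construction with $m=1$ and present the free instances first. The two sets are then indistinguishable on all free instances, so the average shortfall stays bounded away from zero as $n$ grows.

### 4.2 Many Classes

Multiplicative adjustment has only $k-1$ free parameters, so one might expect about $k$ instances to suffice. The next theorem shows that nearly $k^3$ are needed. In the construction, small surpluses in many classes add up to an amount that is hard to estimate. That amount must then pass through a long chain of classes, and the error is paid at every link.

Hardness of estimation is obtained by moment matching, following [Lepski et al., 1999, Cai and Low, 2011, Jiao et al., 2018]. Lemma 1 of [Cai and Low, 2011] gives, for each even $D>0$, symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose first $D$ moments agree. Their means of $|\theta|$ differ by twice the error of the best uniform degree-$D$ approximation to $|\theta|$. By Bernstein's theorem, quoted there, this error is at least $\beta/D$ for an absolute $\beta>0$. Write $\theta^+=\max(\theta,0)$. After mixing $\nu_1$ with $\nu_0$ if necessary,
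$$\int\theta^+d\nu_1-\int\theta^+d\nu_0=\beta/D.\tag{8}$$

**Theorem 19.** *For log loss there are absolute constants $C,C'$ such that the following holds for every $k\ge2$ and every streaming adjuster. If $m\ge Ck^3/\ln k$, $n\ge Cm\ln k$ and $t\le m$, then some test set has*
$$R_t\ge\frac{k^{3/2}}{C\sqrt{m\ln k}}.$$
*If $n\ge C'k^3$, then some test set has $\bar R\ge k^{3/2}/(C'\sqrt n\ln k)$. These test sets come from probabilistic classifiers.*

*Proof.* Theorem 18 covers bounded $k$, so assume that $k$ exceeds a large absolute constant. Let $r=\lfloor(k-1)/2\rfloor$ and $s=k-1-r$. Let $D$ be the least even integer with $D\ge2\log_2(20r)$, and put
$$\alpha=\sqrt{\frac{Dr}{8m}},\qquad w=\frac{\alpha\beta}{4D}.$$
Then $w$ is within absolute constant factors of $\sqrt{k/(m\ln k)}$. For large $C$,
$$\alpha\le\tfrac12,\qquad2sw\le\tfrac14,\qquad\sqrt{k/n}+2/n\le w/200.\tag{9}$$

**Classes and types.** There are source classes $1,\dots,r$ and chain classes $y_0,\dots,y_s$. Under hypothesis $h\in\{0,1\}$, draw $\theta_1,\dots,\theta_r$ independently from $\nu_h$. Then draw the types of the $n$ arriving instances independently from the distribution $x$ below. Unlisted entries of $z$ equal 3.

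| Type | Probability $x$ | Entries of $z$ |
|---|---|---|
| $U_j$, $1\le j\le r$ | $(1+\alpha\theta_j)/(4r)$ | 0 at class $j$, 1 at $y_0$ |
| $P_i$, $1\le i\le s$ | $2w$ | 0 at $y_{i-1}$ and $y_i$ |
| $W$ | the remainder, at least $3/8$ | 0 at $y_s$, 1 at every source |

Let $O(\theta)=\frac\alpha{4r}\sum_j\theta_j^+$. By (8), its means under $h=0$ and $h=1$ are $O_*-w/2$ and $O_*+w/2$, for some $O_*\in[0,\alpha/4]$.

Let $\pi$ give mass $1/(4r)$ to each source, $O_*+w$ to $y_0$, $2w$ to each of $y_1,\dots,y_{s-1}$, and the rest to $y_s$. By (9), all these masses are positive. They do not depend on $h$ or $\theta$.

**The true posteriors.** Let $\hat x$ be the type frequencies among the $n$ instances. Let $G$ be the event that $O(\theta)$ is within $w/20$ of its mean and that $\sum|\hat x-x|\le w/20$, where the sum is over types. On $G$, define a type-constant $q$ by distributing the mass of each type as follows.

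- Type $U_j$ puts $\min(\hat x(U_j),\frac1{4r})$ on class $j$ and its surplus on $y_0$. Let $\hat O$ be the total surplus.
- Type $P_i$ puts $f_i=w+\hat O-O_*+\sum_{l\le i}(\hat x(P_l)-2w)$ on $y_i$ and the rest on $y_{i-1}$.
- Type $W$ fills every source up to $\frac1{4r}$ and puts the rest on $y_s$.

On $G$ we have $\hat x(W)\ge\frac14$ and $\hat x(P_i)\in[1.95w,2.05w]$. Also $|\hat O-O(\theta)|\le\sum_j|\hat x(U_j)-x(U_j)|$. So $f_i\in[0.4w,0.6w]$ under $h=0$, and $f_i\in[1.4w,1.6w]$ under $h=1$. Thus $q$ is well defined, and adding up each class gives $\bar q=\pi$. An instance of type $P_i$ has probability of $y_i$ below $\frac13$ under $h=0$, and above $\frac23$ under $h=1$.

To verify the condition of Lemma 17, add $1$ to source column $j$ of $z$ if $U_j$ has a positive surplus, and subtract $1$ otherwise. This changes $\langle z,b\rangle$ by a constant on $\{\bar b=\pi\}$. The row minima are now attained exactly as follows:

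- for $U_j$, at $j$, and also at $y_0$ if there is a surplus;
- for $P_i$, at $y_{i-1}$ and $y_i$;
- for $W$, at $y_s$ and at the sources without surplus.

The matrix $q$ uses only these entries, so it is a minimizer and every minimizer uses only these entries. The class totals then determine all masses, first at the sources and then along the chain. So $q$ is the unique type-constant minimizer.

**The event $G$ is likely.** Fix $t\le m$, and condition on the $t$-th instance having type $P_i$. This has probability $2w$ for every $\theta$, so the joint law of $\theta$ and the other instances is unchanged.

By Chebyshev's inequality, the first condition of $G$ fails with probability at most $400D^2/(\beta^2r)$. This is at most $0.1$ for large $k$. The conditional mean of $\sum|\hat x-x|$ is at most $\sqrt{k/n}+2/n$. By (9) and Markov's inequality, the second condition fails with probability at most $0.1$. So $G$ has conditional probability at least $0.8$ under each hypothesis.

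**The hypotheses are hard to distinguish.** Consider a sample of types whose size is Poisson with mean $2m$. Split $W$ into subtypes $W_j$ of probability $(1-\alpha\theta_j)/(4r)$ and a remainder of probability $\frac12-2sw$. This can only add information.

Given $\theta$, the counts $(X_j,Y_j)$ of $(U_j,W_j)$ are independent Poisson variables with means $\lambda(1\pm\alpha\theta_j)$, where $\lambda=m/(2r)$. For one pair, the likelihood ratio against $\theta=0$ is $L_\theta=(1+\alpha\theta)^X(1-\alpha\theta)^Y$. Under $\theta=0$,
$$\mathbb E[L_\theta L_{\theta'}]=e^{2\lambda\alpha^2\theta\theta'}=e^{D\theta\theta'/8}.$$
Expanding the exponential and using the matched moments gives
$$\mathbb E\Big(\int L_\theta\,d(\nu_1-\nu_0)\Big)^2\le4\sum_{l>D}\frac{(D/8)^l}{l!}\le4\cdot2^{-D}.$$
So the two laws of one pair are within total variation distance $2^{-D/2}$. The pairs are independent under each hypothesis, so the laws of the whole sample are within $r2^{-D/2}\le\frac1{20}$.

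The sample size is independent of $\theta$, and it is at least $m$ with probability at least $\frac12$. Hence the laws of the first $t-1$ types are within distance $0.1$.

**The resulting loss.** Still conditioning on type $P_i$, say that the adjuster errs if it gives $y_i$ probability above $\frac12$ under $h=0$, or at most $\frac12$ under $h=1$. Summed over the two hypotheses, the probability that $G$ holds and the adjuster errs is at least $1-0.1-0.2-0.2=\frac12$. On that event, Pinsker's inequality gives $d(a_t,q_{i_t})\ge2(\frac16)^2=\frac1{18}$. Summing over $i$,
$$\sum_{h=0,1}\mathbb E_h\big[\mathbf 1_G\,d(a_t,q_{i_t})\big]\ge\frac{sw}{18}.\tag{10}$$

The right side is at least an absolute constant times $k^{3/2}/\sqrt{m\ln k}$. Given $\theta$ and $\hat x$, the order of arrival is uniform, and both $G$ and the test set are determined. Only finitely many test sets occur, so Lemma 17 holds uniformly over them. Taking $B$ large proves the first claim.

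For the second claim, take $m=\lfloor n/(C\ln k)\rfloor$, which is admissible for large $C'$. Sum (10) over $t\le m$, use $R_t\ge-o(1)$ for $t>m$, and divide by $n$. □

## 5 Conclusion

The guarantee of BGA was previously tied to having the whole test set in advance. This paper showed that it survives when predictions are made on arrival in random order, with a shortfall bound that is uniform over classifiers and shifts. CGA achieves this with convex optimization alone, and contains the batch guarantee as its last step.

Theorems 16 and 18 show that, for fixed $k$, the minimax average shortfall has order exactly $\kappa(n^{-1/2})$. This is $n^{-1/2}$ for log loss and $n^{-\alpha/2}$ for the power entropies of Table 1. Theorems 16 and 19 show that, on a long stream under log loss, the number of instances needed for a small shortfall $\varepsilon$ lies between constant multiples of $k^3/(\varepsilon^2\ln k)$ and $k^3(\ln k)/\varepsilon^2$.

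Some questions remain. For a rule that is not steep, such as Brier score, the lower bound uses real-valued input scores, so it does not exclude faster rates when the inputs are probabilities. The logarithmic gap in $k$ is open, as is an efficient procedure with the rate of HGA. The guarantees hold in expectation over the order, and the procedures have not been evaluated experimentally.
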